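# Worst-Case Sample Size for Learning Bounded-Integer Risk Scores under Any Weighting of Decision Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scoring systems can be trained to maximize a weighted sum of net benefits over decision thresholds. The generalization bound of Chi and Birbil for this objective requires a sample of order $\varepsilon^{-2}$ at accuracy $\varepsilon$, and it worsens as the threshold grid is refined. We determine how far the resulting guarantee can be improved. For every choice of thresholds and weights, we prove explicit lower bounds on the worst-case sample size needed to come within $\varepsilon$, in expectation, of the best sparse integer scoring system. For a fixed coefficient range, these bounds are attained up to constant factors in the sample size and in $\varepsilon$, both when the output must be one scoring system and when it may be any risk model. In the second case, a single learner that is never told the thresholds or weights attains the bound for all of them. For the area under the net benefit curve with $P$ features, the two sample sizes are of order $P/\varepsilon^2$ and $P/\varepsilon+\varepsilon^{-3/2}$. The learners are not computationally efficient.

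## 1 Introduction

A risk scoring system, or scorecard, adds up a few small integer points and converts the total into a risk. Net benefit measures whether acting on that risk is worthwhile (Vickers and Elkin, 2006). Chi and Birbil (2026) proposed RSS-DNB, which selects coefficients from a finite set $\mathcal L$ and one intercept for each threshold $p_0,\dots,p_M$. Its objective is the net benefit averaged with weights $\omega_0,\dots,\omega_M$.

How much data does this objective require? Their Theorem 4 shows that, with probability at least $1-2(M+1)\delta$, no scorecard's training net benefit exceeds its population net benefit by more than

$$W\sqrt{\frac{\ln|\mathcal L|+\ln|\mathcal B_0|-\ln\delta}{2N}},\qquad W=\sum_i\frac{\omega_i}{1-p_i},\tag{1}$$

where $\mathcal B_0$ is the set of allowed intercepts. Using (1) to guarantee a model within $\varepsilon$ of the best scorecard takes at least $W^2\ln|\mathcal L|/(2\varepsilon^2)$ observations. On a uniform grid of $m$ thresholds, $W$ grows like $\ln m$.

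We identify the sample size that is actually needed. Table 1 summarizes the answer. The quantities $n_{\max}$, $n_{\rm sum}$ and $n_{\rm var}$, defined in Section 2.1, depend only on the thresholds, the weights and $\varepsilon$.

**Table 1.** Orders of the sample size for a fixed coefficient range, with at most $s$ nonzero coefficients and $d=s\ln(eP/s)$. The first row holds up to constant factors in $\varepsilon$, and the other rows hold for small $\varepsilon$.

| Weights | Least needed by (1) | Optimal, one scorecard | Optimal, any risk model |
|---|---|---|---|
| Arbitrary | $dW^2/\varepsilon^2$ | $d(n_{\rm var}+n_{\max})+n_{\rm sum}$ | $d\,n_{\max}+n_{\rm sum}$ |
| Uniform grid, $\varepsilon\le m^{-2}$ | $d\ln^2m/\varepsilon^2$ | $d/\varepsilon^2$ | $(d+\ln m)/(m\varepsilon^2)$ |
| Uniform grid, $\varepsilon\ge m^{-1}$ | $d\ln^2m/\varepsilon^2$ | $d/\varepsilon^2$ | $d/\varepsilon+\varepsilon^{-3/2}$ |

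**Decision Curve Analysis.** Averaging net benefit over thresholds gives a proper scoring rule, and essentially every proper rule for binary outcomes arises this way (Schervish, 1989; Ehm et al., 2016). Our results therefore also cover the Brier score and the log loss. Vickers et al. (2025) asked when net benefit should be the training objective. We answer a worst-case version of this question when the output is unrestricted.

**Aggregation and Recalibration.** The closest work on minimax rates is Audibert (2009). It gives upper bounds and Assouad-type lower bounds for competing with a finite class under a known general loss, and it determines the rates for $L_q$ losses. Selecting one model is known to be slower than combining models under squared loss (Lee et al., 1998; Juditsky et al., 2008). Isotonic regression has the classical squared-error rate $N^{-2/3}$ (Zhang, 2002), and on the training sample it is optimal for all proper rules at once (Jordan et al., 2022). Our formulas recover these exponents as special cases. They also cover arbitrary mixtures of isolated and continuously spread thresholds, including unbounded losses.

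**One Predictor for Many Losses.** Omnipredictors (Gopalan et al., 2022) can achieve the square-root rate, up to logarithms, for all bounded proper losses (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025). Faster simultaneous rates are known in online prediction. Chernov and Vovk (2009) handle finitely many mixable losses, and Liu et al. (2026) obtain regret of order $T^{1/3}$ over $T$ rounds for all mixable proper losses. Frongillo et al. (2026) asked for one forecaster with the optimal rate for each proper loss when the benchmark is a constant forecast. A recent preprint achieves this up to a logarithmic factor for a fixed number of outcomes (arXiv:2612.25866). We work with independent observations and the class of scorecards. In this setting we compute the optimal rate for each loss and attain it with no logarithmic overhead.

The paper makes four contributions. First, we prove lower bounds for every weighting of thresholds (Theorem 1). Second, for a fixed coefficient range, we match the unrestricted bound with one learner that does not use the weights (Theorem 2). Third, under the same condition, we match the larger bound for learners that return one scorecard (Theorem 3). Fourth, we evaluate the bounds on uniform grids (Corollary 1) and show that the dependence on the coefficient range cannot be removed in general (Proposition 1).

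## 2 Method

We observe $N$ independent copies of $(X,Y)\in\mathbb R^P\times\{0,1\}$, whose distribution is arbitrary. Write $I(\cdot)$ for the indicator function. The population net benefit of a risk model $c:\mathbb R^P\to[0,1]$ at threshold $p$ is

$$\mathrm{NB}(p;c)=\frac{\mathbb E\big[(Y-p)\,I(c(X)\ge p)\big]}{1-p}.$$

We encode the thresholds and weights by the measure $\nu$ that has mass $\omega_i/(1-p_i)$ at $p_i$. The threshold $p_0=0$ is omitted because it contributes equally to all models. More generally, $\nu$ may be any Borel measure on $(0,1)$ with

$$0<\varepsilon_0:=\int\min(p,1-p)\,\nu(dp)<\infty .$$

The area under the net benefit curve (AUNBC) corresponds to $\nu(dp)=dp/(1-p)$. Define

$$\ell_0(q)=\int_{p\le q}p\,\nu(dp),\qquad \ell_1(q)=\int_{p>q}(1-p)\,\nu(dp),\qquad R(c)=\mathbb E\,\ell_Y(c(X)).$$

Then $R(c)$ is the weighted net benefit that $c$ loses against perfect classification.

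Fix integers $\Lambda\ge1$ and $1\le s\le P$, and let

$$\mathcal L=\{\lambda\in\{-\Lambda,\dots,\Lambda\}^P:\|\lambda\|_0\le s\},\qquad d=s\ln(eP/s).$$

A *scorecard* is a model $c(x)=g(\lfloor x^\top\lambda\rfloor)$ with $\lambda\in\mathcal L$ and $g:\mathbb Z\to[0,1]$ nondecreasing. On a grid, this is the model of Chi and Birbil with unrestricted integer intercepts.

Let $R^*$ be the infimum of $R$ over scorecards. A learner maps the sample, possibly with randomization, to a model $\hat c$. Its *regret* is $\mathbb ER(\hat c)-R^*$. Throughout, $C$ is an absolute constant that may change between occurrences.

### 2.1 Critical Intervals and an Illustrative Example

**Definition 1.** For an interval $J=[u-r,u+r]\subseteq[0,1]$ with $r>0$, put

$$\sigma(J)=\int(r-|p-u|)_+\,\nu(dp),\qquad n(J)=\frac{u(1-u)}{r^2}.$$

Given $0<\varepsilon\le\varepsilon_0$, call $J$ *critical* if $\sigma(J)\ge\varepsilon$. Let $n_{\max}$ be the supremum of $n(J)$ over critical intervals. Let $n_{\rm sum}$ be the supremum of $\sum_kn(J_k)$ over finite families of critical intervals with disjoint interiors.

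The number $\sigma(J)$ measures the cost of not knowing whether a patient's risk is $u-r$ or $u+r$. The number $n(J)$ is roughly how many such patients must be observed to tell the two apart. Since $[0,1]$ is critical, $1\le n_{\max}\le n_{\rm sum}$.

**Definition 2.** Let $n_{\rm var}$ be the supremum of $wz^2/\varepsilon^2$ over the pairs $(w,z)=(1-q,\ell_0(q))$ and $(w,z)=(q,\ell_1(q))$, $0<q<1$, that satisfy $wz\ge\varepsilon$. It is zero if there is no such pair.

For example, take a threshold $p$ with weight $\omega$. For small $\varepsilon$, the interval with center $p$ and half-width $\varepsilon(1-p)/\omega$ is critical, and it has

$$n(J)=\frac{\omega^2p}{(1-p)\,\varepsilon^2}.$$

On the equally weighted grid $0.1,\dots,0.9$, this number is 81 times larger at the last threshold than at the first. The results below show that every coefficient is paid for at the hardest threshold, through $n_{\max}$. Every intercept is paid for at its own threshold, through $n_{\rm sum}$.

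### 2.2 Sample Size and Utility

Our first result applies even to learners that know $\nu$ and $\varepsilon$.

**Theorem 1 (Lower Bounds).** *Let $0<\varepsilon\le\varepsilon_0$.*

*(i) If $N<(d\,n_{\max}+n_{\rm sum})/32$, then every learner has regret at least $\varepsilon/4$ under some distribution. The distribution can be chosen so that the true risk is a scorecard with coefficients in $\{-1,0,1\}$.*

*(ii) If $N<d\,n_{\rm var}/16$, then every learner whose output is a nondecreasing function of one linear score has regret at least $\varepsilon/4$ under some distribution. This holds even if the learner may use arbitrary real coefficients.*

*Proof.* Appendix A.1. ∎

Both parts apply to RSS-DNB, however its optimization problem is solved, and also after any monotone recalibration.

### 2.3 Learners That Attain the Bounds

The first learner divides the sample into three parts.

1. On the first part, it finds the empirically best cutoff for every $\lambda\in\mathcal L$ at every threshold in a fixed dyadic family.
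2. On the second part, it combines these classifiers sequentially into one score. It refines the risk axis near the places where its own forecasts accumulate.
3. On the third part, it recalibrates that score by isotonic regression.

**Theorem 2 (Unknown Weights).** *For every $N$ and $\mathcal L$ there is a randomized learner, depending on neither $\nu$ nor $\varepsilon$, with the following property. For every $\nu$, every $0<\varepsilon\le\varepsilon_0$ and every distribution, its regret is at most $C\varepsilon$ whenever*

$$N\ge24\,(n_{\max}\ln|\mathcal L|+n_{\rm sum}).$$

*Proof.* Appendix A.3. ∎

The output of this learner need not be a scorecard. The next result shows that Theorem 1(ii) accounts for the whole extra cost of requiring one.

**Theorem 3 (One Scorecard).** *For every $\nu$ and $0<\varepsilon\le\varepsilon_0$ there is a learner that returns a scorecard and has regret at most $C\varepsilon$ under every distribution whenever*

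$$N\ge24\,\big((n_{\rm var}+n_{\max})\ln|\mathcal L|+n_{\rm sum}\big).$$

*Proof.* Appendix A.4. ∎

### 2.4 Coefficient Range and Generalization

We have $\ln|\mathcal L|\le d+s\ln(2\Lambda+1)$. For fixed $\Lambda$, such as the value 10 used by Chi and Birbil, Theorems 2 and 3 therefore match Theorem 1 up to constant factors in $N$ and $\varepsilon$. When $\Lambda$ grows, the additional term $s\ln\Lambda$ is sometimes necessary.

**Proposition 1.** *Let $\sigma_0=\sigma([1/4,3/4])>0$ and $s\ge2$. Let $K$ be an integer with $16\le K\le\min(\sqrt\Lambda,\sigma_0/\varepsilon)$. If $N\le\sigma_0\lfloor s/2\rfloor\ln K/(4\varepsilon)$, then every learner has regret at least $\varepsilon/4$ under some distribution whose true risk is a scorecard.*

*Proof.* Appendix A.5. ∎

## 3 Case Study: The Area under the Net Benefit Curve

Consider the uniform grid $p_i=i/m$ with $\omega_i=1/m$, where $m=M+1\ge2$. Let $m=\infty$ stand for the continuous AUNBC. Let $N_{\rm any}(\varepsilon)$ be the least sample size at which some learner has regret at most $\varepsilon$ under every distribution. Define $N_{\rm card}(\varepsilon)$ in the same way for learners that return a scorecard.

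**Corollary 1.** *For $2\le m\le\infty$ and all $\varepsilon$ below an absolute constant,*

$$N_{\rm any}(\varepsilon)\asymp\frac d\varepsilon+\frac1{\varepsilon^{3/2}}+\frac{d+\ln\big(2+\min\{m,\,1/(m\varepsilon)\}\big)}{m\varepsilon^2},\qquad N_{\rm card}(\varepsilon)\asymp\frac d{\varepsilon^2},$$

*with constants that depend only on $\Lambda$. For $m=\infty$ and $\Lambda\le1/\varepsilon$, we have $N_{\rm any}(\varepsilon)\asymp\ln|\mathcal L|/\varepsilon+\varepsilon^{-3/2}$ with absolute constants.*

*Proof.* Appendix A.6. ∎

For one scorecard, the factor $\ln^2m$ and the dependence on $|\mathcal B_0|$ can be removed from the requirement given by (1), but no further improvement in order is possible. For unrestricted models, refining the grid reduces the required sample. At $m\ge1/\varepsilon$, insisting on one scorecard multiplies the sample size by a factor of order $\min(1/\varepsilon,\,d/\sqrt\varepsilon)$.

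## 4 Conclusion

For a fixed coefficient range, we have determined the worst-case sample size for maximizing net benefit under every weighting of thresholds, up to constants in the sample size and accuracy. When the output is unrestricted, knowing the weights during training saves only constant factors. Requiring one interpretable scorecard can cost a polynomial factor.

Three limitations remain. First, the constants are large and the learners enumerate $\mathcal L$, so the results are not numerical sample size recommendations. We also do not claim that RSS-DNB itself attains Theorem 3. Second, Theorem 2 controls the expected regret for each weighting. It is not a high-probability statement about all weightings at once. Third, for general weights and growing $\Lambda$, the upper and lower bounds can differ by a factor of order $\ln(2\Lambda+1)$.

## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 1

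**A testing bound.** We use Assouad's method with uniformly random signs $\xi_1,\dots,\xi_K$. Fix all signs except $\xi_k$. Suppose that the two resulting laws of $(X,Y)$ both have $\chi^2$-divergence at most $1/(8N)$ from a common law. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality puts the two laws of the sample within total variation distance $1/2$.

Consequently, suppose two nonnegative costs, one for each value of $\xi_k$, sum to at least $t$ for every output. Then the expected cost is at least $t/4$.

**Shattered points.** The following is the usual construction for sparse classes (cf. Littlestone, 1988). Let $k_0=1+\lfloor\log_2(P/s)\rfloor$ and take $s$ disjoint groups of $2^{k_0-1}$ coordinates. Index each group by the vectors $b\in\{\pm1\}^{k_0}$ with $b_1=1$. The $j$th point of a group has entry $b_j$ in coordinate $b$ and is zero outside the group.

This gives $K=sk_0\ge d/2$ points $x_1,\dots,x_K$. For every $\xi\in\{\pm1\}^K$, one coefficient $\pm1$ per group achieves $x_k^\top\lambda=\xi_k$ for all $k$. In particular, the points are linearly independent.

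**Part (i).** Take critical intervals $J_k=[u_k-r_k,u_k+r_k]$. Let $X=x_k$ with probability $\mu_k$, and let the risk there be $u_k+\xi_kr_k$. The divergence from the law with risk $u_k$ at $x_k$ is $\mu_k/n(J_k)$. By the assumption on $N$, one of the following designs makes this at most $1/(8N)$ for every $k$.

- If $N<d\,n_{\max}/16$, use the shattered points, $\mu_k=1/K$, and a common interval $J$ with $n(J)\ge8N/K$.
- If $N<n_{\rm sum}/16$, use intervals with disjoint interiors, in increasing order, with $\sum_kn(J_k)\ge8N$. Set $x_k=(k,0,\dots,0)$ and take $\mu_k$ proportional to $n(J_k)$.

In both designs the true risk is a scorecard. The regret is therefore a $\mu$-weighted sum of nonnegative regrets at the individual points.

At a threshold $p$ inside $J_k$, any prediction gives the wrong decision for one of the two risks, at a cost of at least $r_k-|p-u_k|$. The two regrets at $x_k$ thus sum to at least $\sigma(J_k)\ge\varepsilon$. The testing bound gives total regret at least $\sum_k\mu_k\varepsilon/4=\varepsilon/4$.

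**Part (ii).** Use the shattered points. Choose a pair $(w,z)$ from Definition 2 with $wz^2/\varepsilon^2\ge8N/K$, and put $\gamma=\varepsilon/(wz)\le1$.

Suppose first that $(w,z)=(1-q,\ell_0(q))$. Let $(X,Y)=(0,1)$ with probability $q$. Let $(X,Y)=(\pm x_k,0)$ with probability $w(1\mp\gamma\xi_k)/(2K)$. The divergence from the law with $\xi_k=0$ is $w\gamma^2/K\le1/(8N)$.

If $c$ is a nondecreasing function of a linear score, there are signs $\hat\xi_k$ with $c(\hat\xi_kx_k)\ge c(0)$. Hence

$$R(c)\ge q\,\ell_1(c(0))+\hat w\,\ell_0(c(0)),\qquad \hat w=\frac w{2K}\sum_k(1-\gamma\xi_k\hat\xi_k)\le1-q.$$

Replacing $c(0)$ by $\tilde q=\max(c(0),q)$ does not increase the right side, because $\hat wp\le q(1-p)$ for $p\le q$.

Now take the scorecard with $x_k^\top\lambda=\xi_k$ that predicts $\tilde q$ at nonnegative scores and $0$ elsewhere. Its loss is $q\ell_1(\tilde q)+\frac12w(1-\gamma)\ell_0(\tilde q)$. Since $\ell_0(\tilde q)\ge z$,

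$$R(c)-R^*\ge\frac{w\gamma z}K\,\#\{k:\hat\xi_k\ne\xi_k\}=\frac\varepsilon K\,\#\{k:\hat\xi_k\ne\xi_k\}.$$

The testing bound gives regret at least $\varepsilon/4$.

If $(w,z)=(q,\ell_1(q))$, exchange the labels and give the origin mass $1-q$. Choose signs with $c(\hat\xi_kx_k)\le c(0)$ and let $\tilde q=\min(c(0),q)$. Compare with the scorecard that has $x_k^\top\lambda=-\xi_k$ and predicts $\tilde q$ at nonpositive scores and $1$ elsewhere. The same calculation applies. ∎

### A.2 Preliminaries for the Upper Bounds

The learners use at most three independent subsamples, each of size the largest power of two not exceeding a third of the sample. In Appendices A.2–A.4, $N$ denotes this subsample size. The hypotheses of Theorems 2 and 3 then hold with 4 in place of 24. In particular, $N\ge4n_{\rm sum}\ge4n_{\max}$.

Write $v(p)=p(1-p)$ and $G(A,p)=\mathbb E[(Y-p)I(X\in A)]$.

**Cutoffs for one score.** Let $f$ be an integer-valued score, and let $A_T=\{f\ge T\}$ for $T\in\mathbb Z\cup\{\pm\infty\}$. Scores with finitely many real values are included by relabeling. Put

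$$F_f(p)=\max_TG(A_T,p).$$

This function is convex on $\mathbb R$. It equals $\mathbb EY-p$ for $p\le0$ and vanishes for $p\ge1$. Hence $F_f(p)=\int(u-p)_+\,\kappa(du)$ for a probability measure $\kappa$ on $[0,1]$.

Let $\hat A(p)=A_{\hat T(p)}$, where $\hat T(p)$ is the smallest maximizer of the empirical version of $G(A_T,p)$ on a subsample. The empirical objectives are finitely many lines in $p$, with slopes nondecreasing in $T$. So $\hat T(p)$ is a nondecreasing, left-continuous step function. The *isotonic fit*

$$c(x)=\max\{p\in[0,1]:x\in\hat A(p)\}$$

is therefore a nondecreasing function of $f(x)$, and $\{c\ge p\}=\hat A(p)$.

Write $F_\lambda$ for $F_f$ when $f(x)=\lfloor x^\top\lambda\rfloor$. Let $\lambda^*\in\mathcal L$ minimize $\int[(1-p)\mathbb EY-F_\lambda(p)]\,\nu(dp)$. The minimum is at most $R^*$, so every model satisfies

$$R(c)-R^*\le\int\big[F_{\lambda^*}(p)-G(\{c\ge p\},p)\big]\,\nu(dp).\tag{2}$$

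**Lemma 1.** *If $0<h\le v(p)$ and $|p'-p|\le h$, then*

$$\mathbb E\big[F_f(p')-G(\hat A(p),p')\big]\le C\Big(\frac{v(p)}{Nh}+h\,\kappa([p-h,p+h])\Big).$$

*Proof.* Put $v=v(p)$, $\tau=h\kappa([p-h,p+h])$ and $\Delta_T(\cdot)=F_f(\cdot)-G(A_T,\cdot)$. The function $\Delta_T$ is convex and nonnegative. Since $G$ is affine in $p$,

$$\Delta_T(p-h)+\Delta_T(p+h)\le2\Delta_T(p)+\tau.$$

Thus $\Delta_T\le2\Delta_T(p)+\tau$ on $[p-h,p+h]$. It suffices to prove $\mathbb E\Delta_{\hat T}(p)\le Ct_0$, where $\hat T=\hat T(p)$ and $t_0=v/(Nh)+\tau\ge1/N$.

Let $T^*$ be optimal at $p$, and let $\mu_T$ be the probability of the symmetric difference of $A_T$ and $A_{T^*}$. The affine function $\Delta_T-\Delta_{T^*}$ has slope $\pm\mu_T$, so it equals $\Delta_T(p)+h\mu_T$ at one of $p\pm h$. It follows that $h\mu_T\le\Delta_T(p)+\tau$.

Let $e_T=(Y-p)\big(I(X\in A_T)-I(X\in A_{T^*})\big)$. The identity $(Y-p)^2=v+(1-2p)(Y-p)$ and the nesting of the sets give

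$$\mathbb Ee_T^2\le v\mu_T+\Delta_T(p)\le\frac vh\big(2\Delta_T(p)+\tau\big).$$

We finish by peeling, as in Massart and Nédélec (2006). For $t\ge t_0$, every $T$ with $\Delta_T(p)\le2t$ has $\mathbb Ee_T^2\le V:=5Nt_0t$. Let $\bar e_T$ be the sample mean of $e_T$. After symmetrization, on each side of $T^*$ the sums over the sample are partial sums of independently signed terms, ordered by score. Doob's $L^4$ inequality and $|e_T|\le1$ yield

$$\mathbb E\sup_{\Delta_T(p)\le2t}|\bar e_T-\mathbb Ee_T|^4\le\frac{C(N^2V^2+NV)}{N^4}\le Ct_0^2t^2,$$

where we used $NV\ge1$. If $t<\Delta_{\hat T}(p)\le2t$, then $\bar e_{\hat T}\ge0$ forces a deviation larger than $t$. This has probability at most $C(t_0/t)^2$. Summing over $t=2^jt_0$ gives $\mathbb E\Delta_{\hat T}(p)\le Ct_0$. ∎

**Nodes.** For $\delta\in\{1/N,2/N,4/N,\dots,1/4\}$, divide each of $(\delta,2\delta]$ and $(1-2\delta,1-\delta]$ into 32 equal half-open intervals. These *roots* partition $U=(1/N,1-1/N]$.

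For an interval $J$ obtained from a root by repeated halving, let $\delta_J$ be the $\delta$ of that root and let $m_J$ be the midpoint of $J$. Define its *level* by

$$b_J=\delta_J/|J|^2.$$

Levels are powers of two, and halving multiplies the level by four. Call $J$ a *node* if $b_J\le2^{10}N$. Every root is a node, with level $2^{10}/\delta_J$, and the levels of the roots sum to at most $CN$.

Write $J^{[j]}=[m_J-j|J|,\,m_J+j|J|]$. Since $|J|\le\delta_J/32$,

$$\delta_J/4\le v(p)\le3\delta_J\quad\text{for }p\in J^{[10]}.\tag{3}$$

**Lemma 2.** *Every family $\mathcal F$ of nodes has a subfamily $\mathcal F'$ whose intervals $J^{[10]}$ are pairwise disjoint and which satisfies $\sum_{\mathcal F}b_J\le C\sum_{\mathcal F'}b_J$.*

*Proof.* Scan $\mathcal F$ from the shortest node to the longest. Keep $J$ if $J^{[10]}$ misses the corresponding intervals of all nodes kept so far. Each $J\in\mathcal F$ can be charged to a kept $J'$ such that $|J|=2^j|J'|$ for some $j\ge0$ and the two enlarged intervals meet. By (3), $b_J\le12\cdot4^{-j}b_{J'}$. For each $J'$ and $j$ there are at most 41 such nodes. Sum over $j$. ∎

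**Cells.** The following partition depends on $\nu$ and $\varepsilon$ and is used only in the analysis.

Call a node *heavy* if $|J|\,\nu(J^{[9]})>\varepsilon$. In that case $J^{[10]}$ is critical, and $n(J^{[10]})\ge b_J/200$ because $v(m_J)\ge\delta_J/2$. So heavy nodes have level at most $200n_{\max}$, and their halves are nodes. By Lemma 2, the levels of all heavy nodes sum to at most $Cn_{\rm sum}$.

Starting from the roots, halve heavy nodes until none remains. The resulting *cells* $Q$ partition $U$ and satisfy

$$\sum_Qb_Q\le CN,\qquad\sum_Q|Q|\,\nu(Q)\,I(u\in Q^{[4]})\le\varepsilon\quad\text{for all }u.\tag{4}$$

The first inequality holds because every cell is a root or half of a heavy node. For the second, let $Q_0$ be the longest cell with $u\in Q_0^{[4]}$. All such cells lie in $Q_0^{[9]}$, and $Q_0$ is not heavy. In particular, $|Q|\nu(Q)\le\varepsilon$ for every cell.

For $p,p'\in Q$, Lemma 1 with $h=|Q|$ gives the bound $C|Q|\big(b_Q/N+\kappa(Q^{[4]})\big)$. Integrating and using (4), we obtain for every score $f$

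$$\int_U\mathbb E\big[F_f(p)-G(\hat A(\tilde p),p)\big]\,\nu(dp)\le C\varepsilon.\tag{5}$$

Here $\tilde p$ may be either $p$ or the midpoint of its cell.

Finally, put $a=1/(4n_{\max})\ge1/N$. The intervals $[0,2a]$ and $[1-2a,1]$ have $n(J)=4n_{\max}-1>n_{\max}$, so they are not critical. Therefore

$$\int_{\min(p,1-p)\le a}\min(p,1-p)\,\nu(dp)\le2\varepsilon.\tag{6}$$

Treating everyone loses at most $p$ in $G(\cdot,p)$ against any set, and treating no one loses at most $1-p$. Using these default decisions at the thresholds in (6) thus costs at most $2\varepsilon$.

### A.3 Proof of Theorem 2

Fitting classifiers threshold by threshold and then combining them follows Gibbs and Tibshirani (2025). The combination uses defensive forecasting, as in Chernov and Vovk (2009). The splitting rule is in the spirit of the zooming method of Kleinberg et al. (2008). The logarithmic cost of not knowing the thresholds is avoided by the prior in Step 2 and the accounting in Step 3.

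**Step 1: An exponential inequality.** For a node $J$, define the continuous functions

$$\varphi_J(q)=\frac{|J\cap[0,q]|}{|J|},\qquad\beta_J(q)=\min\Big\{1,\Big(4-\frac{|q-m_J|}{|J|}\Big)_+\Big\}.$$

For $\alpha\in\{0,1\}$, put

$$z_J(q,\alpha,y)=(y-m_J)(\alpha-\varphi_J(q))+|J|\,|\alpha-\varphi_J(q)|-6|J|\beta_J(q).$$

For every $p\in J$ we have

$$(y-p)(\alpha-\varphi_J(q))\le z_J(q,\alpha,y)+6|J|\,I(q\in J^{[4]}).\tag{7}$$

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. For any family of disjoint nodes, any $\alpha_J\in\{0,1\}$ and any $q\in[0,1]$, the function*

$$Z(y)=c_0\sum_J\frac{|J|}{\delta_J}z_J(q,\alpha_J,y)$$

*satisfies $qe^{Z(1)}+(1-q)e^{Z(0)}\le1$.*

*Proof.* By continuity we may assume $0<q<1$. The function $Z$ is affine. By the variational formula for relative entropy, it suffices to show for all $q'\in[0,1]$ that

$$Z(q')\le\mathrm{kl}(q',q)=\int_E\frac{|q'-u|}{v(u)}\,du,$$

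where $\mathrm{kl}$ is the Bernoulli relative entropy and $E$ is the segment between $q$ and $q'$. Write $z_J=z_J(q,\alpha_J,q')$ and discard the nodes with $z_J\le0$.

Every remaining node has $|J|<|E|/2$. Indeed, if $q\in J^{[3]}$, then $z_J\le|E|-2|J|$. If $q<m_J-3|J|$, positivity requires $\alpha_J=1$ and $q'>m_J-|J|$. The case $q>m_J+3|J|$ is symmetric.

We bound $\sum(|J|/\delta_J)z_J$ over three groups, using (3) in each.

- *Nodes with $q\in J^{[3]}$.* There are at most seven of each length. If $h$ is the largest length, they contribute at most $Ch|E|/v(q)$. The part of $E$ within $h$ of $q$ shows that $\mathrm{kl}(q',q)\ge h|E|/(24v(q))$.
- *Other nodes with $q'\in J^{[1]}$.* There are at most three of each length, and $z_J\le2|J|$. If $h$ is the largest length, they contribute at most $Ch^2/v(q')$. The part of $E$ within $h$ of $q'$ shows that $\mathrm{kl}(q',q)\ge h^2/(24v(q'))$.
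- *All other nodes.* These lie inside $E$ and satisfy $|J|z_J\le2|J||q'-m_J|=2\int_J|q'-u|\,du$. Being disjoint, they contribute at most $6\,\mathrm{kl}(q',q)$.

The total is at most $C\,\mathrm{kl}(q',q)$, so $c_0=1/C$ works. ∎

**Step 2: The learner.** For every $\lambda\in\mathcal L$ and every node $Q$, let $A_{\lambda,Q}$ be the set $\hat A(m_Q)$ for the score $\lfloor x^\top\lambda\rfloor$, computed on the first subsample.

The second subsample $(x_t,y_t)_{t\le N}$ is processed in order. We maintain a partition $\Pi_t$ of $U$, starting from the roots. In round $t$ we issue a forecast $q_t$, and each $J\in\Pi_t$ with $q_t\in J^{[4]}$ receives a *hit*. A node with $b_J$ hits is replaced by its two halves.

Let $\mathcal A$ be the set of nodes that belong to some $\Pi_t$. Apply Lemma 2 to the nodes that are split. Each round hits at most one member of the resulting subfamily, so

$$\sum_{J\in\mathcal A}b_J\le CN.\tag{8}$$

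For a node $Q$, let $J_t(Q)$ be the member of $\Pi_t$ containing $Q$ if there is one, and $Q$ itself otherwise. For $k\in\{1,2,4,\dots,2^{10}N\}$, let

$$\Pi_t^k=\{J_t(Q):b_Q=k\}.$$

The members of $\Pi_t^k$ are disjoint and belong to $\mathcal A$.

Let $\mathcal N_k(J)$ be the set of level-$k$ nodes contained in $J$. When it is nonempty, it has $r=r_k(J)=\sqrt{k/b_J}$ members, each of length $|J|/r$.

A *test* is a triple $\theta=(\lambda,k,\psi)$. Here $\psi$ assigns to each $J$ with $\mathcal N_k(J)\ne\emptyset$ either a member of $\mathcal N_k(J)$ or the symbol $\bot$. Define a prior $\pi$ on the finite set of tests as follows.

- The vector $\lambda$ has probability $\frac12I(\lambda=0)+\frac1{2|\mathcal L|}$.
- Independently, the level $k$ has probability proportional to $k$, hence at least $k/(2^{11}N)$.
- Given these, the values $\psi(J)$ are independent. Each member of $\mathcal N_k(J)$ has probability $1/(2r^4)$, and $\bot$ has the remaining probability.

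Put

$$Z_t^\theta(x,q,y)=c_0\sum_{J\in\Pi_t^k:\ \psi(J)\ne\bot}\frac{|J|}{\delta_J}\,z_J\big(q,\,I(x\in A_{\lambda,\psi(J)}),\,y\big),$$

$$w_t(\theta)=\pi(\theta)\exp\Big(\sum_{j<t}Z_j^\theta(x_j,q_j,y_j)\Big).$$

For fixed $x$ and $y\in\{0,1\}$, consider the closed set of $q\in[0,1]$ satisfying

$$\sum_\theta w_t(\theta)e^{Z_t^\theta(x,q,y)}\le\sum_\theta w_t(\theta).$$

By Lemma 3, the set for $y=0$ contains $0$, the set for $y=1$ contains $1$, and the two sets cover $[0,1]$. They therefore intersect. Let $f_t(x)$ be their smallest common point, and set $q_t=f_t(x_t)$. The function $f_t$ is determined before round $t$. It takes finitely many values, since it depends on $x$ only through finitely many indicators.

Finally, draw $f$ uniformly from $f_1,\dots,f_N$. The output $\hat c$ is the isotonic fit of $f$ on the third subsample, clipped to $[1/N,1-1/N]$. Neither $\nu$ nor $\varepsilon$ has been used.

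**Step 3: Choosing tests for a given $\nu$.** By construction, $\sum_\theta w_{N+1}(\theta)\le1$. Hence every distribution $\rho$ on tests, even one chosen after the run, satisfies

$$\mathbb E_{\theta\sim\rho}\sum_tZ_t^\theta(x_t,q_t,y_t)\le\mathrm{KL}(\rho\,\|\,\pi).\tag{9}$$

Let $\lambda_k=\lambda^*$ for $k\le2^{13}n_{\max}$, and let $\lambda_k=0$ otherwise. Define $\rho_k$ by fixing $(\lambda_k,k)$ and choosing the values $\psi(J)$ independently as follows.

- If $J\notin\mathcal A$, use the prior.
- If $J\in\mathcal A$, give each *cell* $Q\in\mathcal N_k(J)$ probability $|Q|\nu(Q)/(\varepsilon r)\le1/r$, and give the remaining probability to $\bot$.

For a level-$k$ cell $Q$ and $J=J_t(Q)$,

$$\frac{|Q|\nu(Q)}{\varepsilon r}\cdot\frac{|J|}{\delta_J}=\frac{\nu(Q)}{\varepsilon k},$$

which does not depend on $J$. Write $\lambda_Q=\lambda_{b_Q}$ and $A_Q=A_{\lambda_Q,Q}$. Multiply (9) for $\rho_k$ by $\varepsilon k/c_0$ and sum over $k$. This gives

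$$\sum_t\sum_{\text{cells }Q}\nu(Q)\,z_{J_t(Q)}\big(q_t,I(x_t\in A_Q),y_t\big)\le\frac\varepsilon{c_0}\sum_kk\,\mathrm{KL}(\rho_k\,\|\,\pi).\tag{10}$$

We bound relative entropy by cross-entropy. A node $J\in\mathcal A$ contributes at most $\ln(2r^4)/r$ for each cell in $\mathcal N_k(J)$. It contributes at most $-\ln(1-r^{-3}/2)\le r^{-3}$ for $\bot$. Since $k=r^2b_J$,

$$\sum_kk\,\mathrm{KL}(\rho_k\|\pi)\le\sum_kk\ln\frac1{\pi(\lambda_k)}+\sum_kk\ln\frac{2^{11}N}k+\sum_Qb_Q\sum_r\frac{\ln(2r^4)}r+\sum_{J\in\mathcal A}b_J\sum_r\frac1r,$$

where $r$ runs over $1,2,4,\dots$. The first sum is at most $C(n_{\max}\ln|\mathcal L|+N)\le CN$. The second is at most $CN$, and so are the last two by (4) and (8). The right side of (10) is therefore at most $C\varepsilon N$.

**Step 4: From tests to net benefit.** The correction term in (7) satisfies

$$\sum_t\sum_Q\nu(Q)\,|J_t(Q)|\,I\big(q_t\in J_t(Q)^{[4]}\big)\le C\varepsilon N.\tag{11}$$

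The terms with $J_t(Q)=Q$ contribute at most $\varepsilon$ per round, by (4). Every other nonzero term is a hit on a proper ancestor $J$ of $Q$, and $J$ receives at most $b_J$ hits. These terms contribute at most

$$\sum_Q\nu(Q)\sum_{J\supsetneq Q}\frac{\delta_J}{|J|}\le\sum_Q\nu(Q)\,|Q|\,b_Q\le C\varepsilon N.$$

This proves (11).

Condition on the first subsample and the rounds before $t$, which fixes $f_t$ and $J=J_t(Q)$. The expectation of $(y_t-p)I(x_t\in A_Q)$ is $G(A_Q,p)$. The expectation of $(y_t-p)\varphi_J(f_t(x_t))$ is the average of $G(\{f_t\ge u\},p)$ over $u\in J$, which is at most $F_{f_t}(p)$. Combining (7), (10) and (11), and dividing by $N$, we obtain

$$\mathbb E\sum_Q\int_Q\big[G(A_Q,p)-F_f(p)\big]\,\nu(dp)\le C\varepsilon.\tag{12}$$

For $p\in Q$, write the integrand of (2) as

$$[F_{\lambda^*}-F_{\lambda_Q}]+[F_{\lambda_Q}-G(A_Q,\cdot)]+[G(A_Q,\cdot)-F_f]+[F_f-G(\{\hat c\ge p\},\cdot)],$$

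with every term evaluated at $p$. We bound the four expected integrals in turn.

1. The first vanishes unless $b_Q>2^{13}n_{\max}$. Such a cell is not half of a heavy node, so it is a root, and $2\delta_Q<a$. The score $\lambda=0$ allows both default decisions, so (6) applies.
2. The second is at most $C\varepsilon$, by (5) for $\lambda^*$ and for $0$.
3. The third is at most $C\varepsilon$, by (12).
4. The fourth is at most $C\varepsilon$, by (5) conditionally on $f$.

The thresholds outside $U$ receive the default decisions and are covered by (6). The regret is at most $C\varepsilon$. ∎

### A.4 Proof of Theorem 3

For each $\lambda\in\mathcal L$, let $c_\lambda$ be the isotonic fit of $\lfloor x^\top\lambda\rfloor$ on the first subsample, clipped to $[a,1-a]$. This is a scorecard. By (2), (5) and (6),

$$\mathbb ER(c_{\lambda^*})\le R^*+C\varepsilon.$$

Put $H=n_{\rm var}+4n_{\max}$, so that $N\ge H\ln|\mathcal L|\ge H$. For $q\in[a,1-a]$, both pairs $(w,z)=(1-q,\ell_0(q))$ and $(q,\ell_1(q))$ satisfy

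$$z\le H\varepsilon,\qquad wz^2\le H\varepsilon^2.\tag{13}$$

If $wz\ge\varepsilon$, this follows from Definition 2. Otherwise it follows from $z<\varepsilon/w\le4n_{\max}\varepsilon$.

Let $L_\lambda=\ell_Y(c_\lambda(X))$. We claim that $\mathbb EL_\lambda^2\le CH\varepsilon^2$, where the expectation includes the first subsample.

The identity $1-Y=(Y-(2p-1))-2(Y-p)$ gives, for a new observation,

$$\mathbb P(Y=0,\,X\in\hat A(p))\le F_\lambda(2p-1)-2F_\lambda(p)+2\,\mathbb E\big[F_\lambda(p)-G(\hat A(p),p)\big].$$

The first two terms together are at most $\int_{u\ge2p-1}(1-u)\,\kappa(du)$. For the last term, apply Lemma 1 with $h=v(p)/2$. On $[p-h,p+h]$ we have $u\ge2p-1$ and $1-u\ge h$. Therefore

$$\mathbb P(Y=0,\,X\in\hat A(p))\le\frac CN+C\int_{u\ge2p-1}(1-u)\,\kappa(du).$$

Integrate over $p\in(a,1-a]$ against the Stieltjes measure of $\ell_0^2$. With $q_u=\min\{(1+u)/2,\,1-a\}$, this yields

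$$\mathbb E\big[L_\lambda^2I(Y=0)\big]\le\ell_0(a)^2+\frac{C\ell_0(1-a)^2}N+C\int(1-u)\,\ell_0(q_u)^2\,\kappa(du).$$

This is at most $CH\varepsilon^2$, by (13), $N\ge H$ and $1-u\le2(1-q_u)$.

For positive outcomes, the identity $Y=2(Y-p)-(Y-2p)$ gives in the same way

$$\mathbb P(Y=1,\,X\notin\hat A(p))\le\frac CN+C\int_{u\le2p}u\,\kappa(du).$$

Integrating against the Stieltjes measure of $-\ell_1^2$, with $q_u=\max\{u/2,a\}$, completes the proof of the claim.

We select $\hat\lambda$ with a second-moment penalty, a device also used by Audibert (2009). Let $\eta=1/(2H\varepsilon)$. Let $S_\lambda$ be the mean of $L_\lambda+\eta L_\lambda^2$ on the second subsample, and let $\hat\lambda$ minimize $S_\lambda$.

By (13), $\eta L_\lambda\le1/2$. Since $e^{-t-t^2}\le1-t$ on $[0,1/2]$, we have $\mathbb E\exp\{N\eta(R(c_\lambda)-S_\lambda)\}\le1$ for each $\lambda$. Jensen's inequality then gives

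$$\mathbb E\max_\lambda\big(R(c_\lambda)-S_\lambda\big)\le\frac{\ln|\mathcal L|}{N\eta}\le2\varepsilon.$$

Hence

$$\mathbb ER(c_{\hat\lambda})\le\mathbb ES_{\lambda^*}+2\varepsilon=\mathbb ER(c_{\lambda^*})+\eta\,\mathbb EL_{\lambda^*}^2+2\varepsilon\le R^*+C\varepsilon.\qquad∎$$

### A.5 Proof of Proposition 1

Use $\lfloor s/2\rfloor$ disjoint blocks of two coordinates. In each block, place the points $(2/k,-1/k^2)$, $k=1,\dots,K$, each with mass $\mu=\varepsilon/(\sigma_0\lfloor s/2\rfloor)$. Put the remaining mass at the origin.

In each block, choose an index $j$ uniformly and independently, and give its point risk $3/4$. All other points have risk $1/4$. The coefficients $(j,j^2)$ give point $k$ the score $1-(1-j/k)^2$, which reaches 1 only for $k=j$. The true risk is therefore a scorecard.

As in Appendix A.1, the two possible regrets at a point sum to at least $\sigma_0$. Say that a model *marks* a point if its regret there under risk $3/4$ would be below $\sigma_0/2$. A block contributes regret at least $\mu\sigma_0/2$ unless $j$ is its only marked point.

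Given the other indices, the mutual information between $j$ and the sample is at most $N\mu\,\mathrm{kl}(3/4,1/4)\le(\ln K)/4$. By Fano's inequality, $j$ is identified with probability at most $1/4+\ln2/\ln K\le1/2$. The expected regret is at least $\lfloor s/2\rfloor\mu\sigma_0/4=\varepsilon/4$. ∎

### A.6 Proof of Corollary 1

The measure $\nu$ has mass $1/j$ at $1-j/m$, for $j=1,\dots,m-1$. We show that, for $\varepsilon\le1/64$,

$$n_{\max}\asymp\frac1\varepsilon+\frac1{m\varepsilon^2},\qquad n_{\rm sum}\asymp\frac1{\varepsilon^{3/2}}+\frac{\ln(2+\min\{m,1/(m\varepsilon)\})}{m\varepsilon^2},\qquad n_{\rm var}\asymp\frac1{\varepsilon^2}.\tag{14}$$

**Upper bounds on $n_{\max}$ and $n_{\rm sum}$.** Let $J=[u-r,u+r]$ be critical, with $k$ thresholds in its interior, and put $w=1-u$. On this interior, $(r-|p-u|)/(1-p)\le r/w$. Hence $\varepsilon\le kr/(mw)$.

If $r\ge1/(2m)$, then $k\le4rm$, so $\varepsilon\le4r^2/w$ and $n(J)\le4/\varepsilon$. The image of $J$ under $p\mapsto\sqrt{1-p}$ has length at least $r/\sqrt w\ge\sqrt\varepsilon/2$. At most $2/\sqrt\varepsilon$ such intervals can therefore have disjoint interiors.

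If $r<1/(2m)$, then $k=1$ and $r\ge\varepsilon mw$. The threshold $1-j/m$ inside $J$ satisfies $j\le2mw<1/(m\varepsilon)$, and $n(J)\le2/(jm\varepsilon^2)$. Summing over distinct $j$ gives the upper bounds.

**Lower bounds on $n_{\max}$ and $n_{\rm sum}$.** Suppose $m\varepsilon\le1/2$. For $j\le\frac12\min\{m,1/(m\varepsilon)\}$, take the interval with center $1-j/m$ and half-width $\varepsilon j$. These intervals are critical, have disjoint interiors, and satisfy $n(J)\ge1/(2jm\varepsilon^2)$. This gives the terms of (14) that involve $m$. If $m\varepsilon>1/2$, those terms are $O(1/\varepsilon)$.

If $m^2\varepsilon\le1$, the remaining terms are at most $1/(m\varepsilon^2)$ and are already covered. Otherwise, consider any interval of half-width $r=2\sqrt\varepsilon$ inside $[1/4,3/4]$. Its middle half contains at least $rm/2$ thresholds, so $\sigma(J)\ge r^2/4=\varepsilon$. There are $\lfloor1/(8\sqrt\varepsilon)\rfloor$ such intervals with disjoint interiors, each with $n(J)\ge3/(64\varepsilon)$.

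**The value of $n_{\rm var}$.** We have $\ell_1\le1$ and $\ell_0(q)\le1-\ln(1-q)$, which gives the upper bound. The inequality $\ell_1(1/3)\ge1/3$ gives the lower bound.

For $m=\infty$, the same arguments apply with integrals in place of counts, and the case $r<1/(2m)$ does not arise.

The expressions in (14) change by a bounded factor when $\varepsilon$ is multiplied by a constant. Also, $n_{\max}$ and $n_{\rm sum}$ are $O(\varepsilon^{-2})$. The first two claims now follow from Theorem 1 at accuracy $5\varepsilon$ and Theorems 2 and 3 at accuracy $\varepsilon/C$.

For the last claim, it remains to show that $N_{\rm any}(\varepsilon)\ge s\ln(2\Lambda+1)/(C\varepsilon)$. If $\Lambda<256$, this follows from the term $d/\varepsilon$. If $s=1$, it follows from the term $\varepsilon^{-3/2}$ and $\Lambda\le1/\varepsilon$. Otherwise, apply Proposition 1 at accuracy $5\varepsilon$, with $\sigma_0\ge1/16$ and $K=\lfloor\sqrt\Lambda\rfloor$. ∎
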